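# Sharp Integrated Error Bounds for Derivatives of Polynomial Regression Curves: A Proof of Bojanov's Conjecture

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boundary-corrected estimators of a regression derivative are designed to be exact for polynomials. We determine how large the integrated error of a derivative can be when a polynomial error is uniformly bounded. Let $g$ be a real polynomial of degree at most $p$ with $|g|\le1$ on $[-1,1]$, and let $T_p$ be the Chebyshev polynomial. We prove that

$$\int_{x_0}^1\phi(|g^{(d)}|)\,dx\le\int_{x_0}^1\phi(|T_p^{(d)}|)\,dx$$

for every $1\le d\le p$, every convex nondecreasing loss $\phi$ and every $0\le x_0<1$. This proves, in a stronger form localized at the boundary, Bojanov's conjecture that V. A. Markov's inequality extends to all integral norms. It gives the exact factor by which the uniform error of a polynomial fit controls the $L^q$ error of its derivatives. It also gives the exact worst-case variance of unbiased sample-mean estimators of average derivatives in polynomial regression when the design is chosen optimally.

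**Key words:** derivatives, boundary effects, integrated error, Markov inequality, Chebyshev polynomial, optimal design.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed, with regression curve $m(x)=E[Y\mid X=x]$. For a known design density $f$ on a bounded interval, Horng (2004) modifies the estimator of Mack and Müller (1989) and estimates $m^{(d)}(x)$ by

$$\tilde m^{(d)}(x)=\frac1n\sum_{i=1}^nJ_x(X_i)Y_i.\tag{1.1}$$

Here $J_x$ is a boundary kernel divided by $f$. It is chosen to make (1.1) unbiased for polynomials of degree at most $p$. Horng studies the bias, variance and mean integrated square error, and finds that the orders of bias and variance do not change at the boundary.

Orders in $n$ do not show how much differentiation amplifies an error near the boundary. Rescale a smoothing window to $[-1,1]$, write $\|\cdot\|$ for the supremum norm there, and put $T(x)=T_p(x)=\cos(p\arccos x)$. V. A. Markov (1892) proved that, for real polynomials of degree at most $p$,

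$$\|g\|\le1\quad\Longrightarrow\quad\|g^{(d)}\|\le T^{(d)}(1),\qquad 1\le d\le p,\tag{1.2}$$

with equality only for $g=\pm T$. For integrated error, the corresponding question is whether

$$\|g\|\le1\quad\Longrightarrow\quad\int_{-1}^1\phi(|g^{(d)}|)\,dx\le\int_{-1}^1\phi(|T^{(d)}|)\,dx\tag{1.3}$$

for convex nondecreasing $\phi$, and in particular for $\phi(t)=t^q$ with $q\ge1$. There is no pointwise comparison, because for $d<p$ the function $T^{(d)}$ has zeros.

Erdős (1939) asked about (1.3) for $d=1$ and $\phi(t)=\sqrt{1+t^2}$. This case was settled by Kristiansen (1979) and Bojanov (1982a), and Bojanov (1982b) proved the $L^q$ inequality for $d=1$. Bojanov and Rahman (1995) treated higher derivatives of polynomials whose zeros all lie in $[-1,1]$. The unrestricted statement is Bojanov's conjecture; see the surveys of Bojanov (2002) and Shadrin (2004) for the problem and further special cases. Zavalani (2026) recently treated second derivatives of quartics. To our knowledge the general case has remained open.

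We prove (1.3) for all $p$, $d$ and $\phi$. The envelope and the zero counting that we use are due to Schaeffer and Duffin (1938). Comparing functions arch by arch goes back to Calderón and Klein (1951) and Bojanov and Naidenov (1999), in settings where the envelope is constant. Here the envelope is unbounded. We regard the end point as an additional zero of the derivative divided by its envelope, and show that neither shortening nor lengthening an arch can increase the total loss.

Section 2 states the results, Section 3 contains the proofs, and Section 4 concludes.

## 2. Main results

All polynomials are real, $1\le d\le p$, and $\|\cdot\|_q$ is the norm of $L^q[-1,1]$. We use two assumptions.

**(A1)** The loss $\phi:[0,\infty)\to\mathbb R$ is convex and nondecreasing.

**(A2)** The weight $\omega\ge0$ is integrable, nonincreasing on $(-1,0)$ and nondecreasing on $(0,1)$.

**Theorem 2.1.** Assume (A1). If $g$ has degree at most $p$ and $\|g\|\le1$, then for every $0\le x_0<1$,

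$$\int_{x_0}^1\phi(|g^{(d)}|)\,dx\le\int_{x_0}^1\phi(|T^{(d)}|)\,dx.\tag{2.1}$$

If $\phi$ is strictly convex, equality holds only for $g=\pm T$.

**Corollary 1.** Under (A1) and (A2), every $g$ of degree at most $p$ satisfies

$$\int_{-1}^1\phi(|g^{(d)}|)\,\omega\,dx\le\int_{-1}^1\phi\big(\|g\|\,|T^{(d)}|\big)\,\omega\,dx.\tag{2.2}$$

In particular, (1.3) holds, and $\|g^{(d)}\|_q\le\|T^{(d)}\|_q\|g\|$ for all $q\ge1$.

**Remark 1.** The shape assumptions cannot simply be dropped. Take $p=2$, $d=1$ and $g(x)=x$. Then (2.1) fails for $x_0=0$ and $\phi(t)=1\{t>1/2\}$. Also, (2.2) fails for $\phi(t)=t$ when $\omega$ is concentrated near $0$.

The next corollary applies to any polynomial fit on any window, including a window that ends at the boundary of the support. For $1\le q<\infty$ put $C_q=2^{-1/q}\|T^{(d)}\|_q$.

**Corollary 2.** Let $m^{(p)}$ be Lipschitz with constant $L$ on an interval $I$ of length $2h$. Let $\hat m$ be a polynomial of degree at most $p$, and put $e=\sup_I|\hat m-m|$. Then

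$$\Big(\frac1{2h}\int_I|\hat m^{(d)}-m^{(d)}|^q\Big)^{1/q}\le\frac{C_q\,e}{h^d}+\Big\{\frac{C_q}{(p+1)!}+\frac1{(p+1-d)!}\Big\}Lh^{p+1-d}.\tag{2.3}$$

The coefficient of $e$ cannot be reduced.

**Remark 2.** Inequality (2.3) is deterministic. A uniform confidence band centred at $\hat m$ therefore gives confidence bounds for all $d$ and $q$ simultaneously, with no loss of coverage. The case $q=2$ concerns the integrated square error.

We next return to estimators of the form (1.1). Let $m$ be a polynomial of degree at most $p$, and suppose that $E[Y^2\mid X]\le V$. The target is an average derivative $\int_{-1}^1Km^{(d)}$, for a given function $K$. The experimenter chooses the distribution $\mu$ of $X$ on $[-1,1]$ and a function $J\in L^2(\mu)$ such that $n^{-1}\sum_iJ(X_i)Y_i$ is unbiased in this model. Let $R_n(K)$ be the infimum, over these choices, of the largest variance in the model.

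**Theorem 2.2.** Let $1\le q<\infty$ and $1/q+1/q'=1$. For every $n\ge1$,

$$\max_{\|K\|_{q'}\le1}R_n(K)=\frac Vn\,\|T^{(d)}\|_q^2.\tag{2.4}$$

The maximum is attained by a multiple of $|T^{(d)}|^{q-1}\operatorname{sgn}T^{(d)}$.

## 3. Proofs

Five auxiliary lemmas precede the proofs of the results. If $d=p$, the derivatives are constant and (2.1) follows from (1.2). In the lemmas we therefore assume that $r=p-d\ge1$. We also assume that $\phi(0)=0$, which loses nothing. Then

$$\phi(t)=\int_{[0,\infty)}(t-c)_+\,d\varrho(c)\tag{3.1}$$

for a nonnegative measure $\varrho$.

Put $S(x)=\sin(p\arccos x)$. On $(-1,1)$, both $v=T$ and $v=S$ satisfy

$$(1-x^2)v^{(j+2)}-(2j+1)xv^{(j+1)}+(p^2-j^2)v^{(j)}=0,\qquad j\ge0.\tag{3.2}$$

For $j\le p$, the functions $T^{(j)}$ and $S^{(j)}$ are linearly independent, since $S$ is not a polynomial. Their Wronskian is thus a nonzero multiple of $(1-x^2)^{-j-1/2}$. Taking $j=p$ shows that $S^{(p+1)}$ has no zeros.

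The Schaeffer–Duffin envelope is $D=|T^{(d)}+iS^{(d)}|$. We use the known formula

$$D^2=(1-x^2)^{-d}M,\qquad M=\sum_{j=0}^{d-1}\beta_j(1-x^2)^{-j},\qquad\text{all }\beta_j>0.\tag{3.3}$$

The coefficients are given explicitly in Naidenov, Nikolov and Shadrin (2018, Lemma 4.2).

Let $\theta$ be the continuous argument of $T^{(d)}+iS^{(d)}$, with its sign and an additive constant chosen so that $\theta$ increases and $\theta(0)=0$. The Wronskian gives

$$\theta'=C(1-x^2)^{-1/2}M^{-1},\qquad C>0.$$

Thus $\theta$ is odd and extends continuously to $1$. Put $\Theta=\theta(1)$, $\lambda=p^2-(d-1)^2$, $\varepsilon=1/(2r+2)$, and

$$b=\frac{D'}D,\qquad B=D\theta',\qquad a=\frac{(2d-1)x-(1-x^2)b}{\lambda},\qquad H=\frac{(1-x^2)B}{\lambda}.$$

If $v=\gamma_1T+\gamma_2S$ with $\gamma_1^2+\gamma_2^2=1$, then, for some $\zeta$,

$$\begin{aligned}v^{(d)}&=w_\zeta:=D\sin(\theta-\zeta),\\ v^{(d+1)}&=bw_\zeta+B\cos(\theta-\zeta),\\ v^{(d-1)}&=W_\zeta:=aw_\zeta-H\cos(\theta-\zeta).\end{aligned}\tag{3.4}$$

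The last line is (3.2) with $j=d-1$. Every real $\zeta$ occurs in this way.

Since $D\to\infty$ at $1$ and $T^{(d)}(1)>0$, we have

$$T^{(d)}=D\sin(\Theta-\theta)=w_{\Theta-\pi},\qquad T^{(d-1)}=W_{\Theta-\pi}.\tag{3.5}$$

Also $\Theta\ge\pi$, because $T^{(d)}$ has a zero in $[0,1)$.

**Lemma 3.1.** The functions $D,B,H$ are even and $b$ is odd. On $[0,1)$, the functions $D,b,B,H$ and $D/\theta'$ are nonnegative and nondecreasing, and

$$a\ge0,\qquad a'\le\varepsilon,\qquad B(x)\le B(0)(1-x^2)^{-(d+1)/2}.$$

**Proof.** By (3.3),

$$B=C(1-x^2)^{-(d+1)/2}M^{-1/2},\qquad H=\frac C\lambda\{(1-x^2)^{d-1}M\}^{-1/2},\qquad\frac D{\theta'}=\frac{M^{3/2}}{C(1-x^2)^{(d-1)/2}}.$$

On $[0,1)$, $M$ is nondecreasing and $(1-x^2)^{d-1}M$ is nonincreasing. Together with $B=\lambda H/(1-x^2)$, this proves the claims about $D,B,H$ and $D/\theta'$.

Let $\kappa=M^{-1}\sum_jj\beta_j(1-x^2)^{-j}$. It takes values in $[0,d-1]$. It is nondecreasing on $[0,1)$, because its derivative with respect to $-\log(1-x^2)$ is a variance. Now

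$$b=\frac{x(d+\kappa)}{1-x^2},\qquad a=\frac{x(d-1-\kappa)}\lambda.$$

The remaining claims follow, since $\lambda=(r+1)(p+d-1)$ gives $(d-1)/\lambda\le\varepsilon$. ∎

From now on, fix $g$ of degree at most $p$ with $\|g\|\le1$, and write $P=g^{(d)}$ and $Q=g^{(d-1)}$.

**Lemma 3.2.** On $(-1,1)$ we have $|P|\le D$. With $\psi=\arcsin(|P|/D)$,

$$|P'-bP|\le B\cos\psi,\qquad|Q-aP|\le H\cos\psi.\tag{3.6}$$

Setting $\psi(1)=0$, we also have

$$|\psi(x)-\psi(x')|\le|\theta(x)-\theta(x')|,\qquad x,x'\in[0,1].\tag{3.7}$$

**Proof.** Fix $x\in(-1,1)$ and $j\in\{d-1,d\}$. Since the Wronskian does not vanish, we can choose $\gamma_1,\gamma_2$ so that $R=\gamma_1T+\gamma_2S-g$ satisfies

$$R^{(j)}(x)=R^{(j+1)}(x)=0.$$

We claim that $\gamma_1^2+\gamma_2^2\le1$. Suppose otherwise, and consider

$$\tilde R(t)=\gamma_1\cos pt+\gamma_2\sin pt-g(\cos t).$$

This trigonometric polynomial alternates in sign at the $2p$ extrema of its first two terms. All its zeros are therefore simple, which excludes $j=0$.

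If $\gamma_2=0$, then $R$ is a polynomial with $p$ simple real zeros. Its derivatives have only simple zeros, a contradiction.

If $\gamma_2\ne0$, change the signs of $g,\gamma_1,\gamma_2$ if necessary so that $\gamma_2>0$. At the $p$ extrema lying in $(0,\pi)$, the signs of $\tilde R$ are $+,-,+,\dots$. Moreover, $\tilde R'(0)=p\gamma_2$ and $\tilde R'(\pi)=(-1)^pp\gamma_2$. By the mean value theorem, $\tilde R'$ has at least $p$ sign changes in $(0,\pi)$.

Hence $R'$ has $p$ distinct zeros in $(-1,1)$, and $R^{(j)}$ has $p+1-j$ distinct zeros. The double zero at $x$ raises the count with multiplicity to at least $p+2-j$. Rolle's theorem then gives a zero of $R^{(p+1)}=\gamma_2S^{(p+1)}$, which is impossible.

The claim and (3.4) give $|P|\le D$ and (3.6). The first inequality in (3.6) says that $|(P/D)'|\le\theta'\cos\psi$. When $\|g\|<1$ we have $|P|<D$, so integration gives (3.7). The general case follows by scaling $g$ and passing to the limit. Finally, $\psi(x)\to0$ as $x\to1$. ∎

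For $x\ge0$ and $0\le c\le D(x)$, define

$$\Gamma(x,c)=a(x)c-H(x)\sqrt{1-c^2/D(x)^2}.$$

This function is strictly increasing in $c$. By (3.4) and (3.6),

$$Q\ge\Gamma(x,P)\ \text{ if }P\ge0,\qquad W_\zeta=\Gamma(x,w_\zeta)\ \text{ if }0\le\theta-\zeta\le\pi/2.\tag{3.8}$$

The next lemma controls intervals on which $P$ dips below a level $c$ without changing sign. We write $|N|$ for the Lebesgue measure of $N$.

**Lemma 3.3.** Let $0\le x_1\le\xi<x_2\le1$ and $0\le c\le D(x_1)$. Suppose that

$$w_\zeta(\xi)=c,\qquad0\le\theta(\xi)-\zeta\le\pi/2,\qquad\theta(x_2)\le\zeta+\pi.$$

Let $N\subset[x_1,x_2]$ be a finite union of disjoint intervals, on each of which $P\ge0$, with $P=c$ at both ends. If $|N|\le\xi-x_1$, then

$$\Gamma(\xi,c)-\Gamma(x_1,c)\le\int_NP+c(\xi-x_1-|N|).\tag{3.9}$$

**Proof.** Lemma 3.1 gives

$$\Gamma(x',c)-\Gamma(x,c)\le\varepsilon c(x'-x),\qquad x_1\le x\le x'\le\xi.\tag{3.10}$$

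This settles $c=0$, so let $c>0$.

*Step 1: the case $r\le11$.* On an interval of length $l$, the $k$-point Lobatto quadrature rule has positive weights, is exact to degree $2k-3$, and gives weight $l/\{k(k-1)\}$ to each end point. Take $k=\lfloor r/2\rfloor+2$. The rule is exact for $P$, and $k(k-1)\le4(r+1)$ when $r\le11$. Thus

$$\int_NP\ge\frac{2c|N|}{k(k-1)}\ge\varepsilon c|N|.$$

Together with (3.10), this proves (3.9). From now on $r\ge12$, so $\varepsilon\le1/26$.

*Step 2: a monotonicity property.* On $[x_1,\xi]$ put

$$\zeta(x)=\theta(x)-\arcsin\{c/D(x)\}.$$

This function is increasing, is at least $-\pi/2$, and has $\zeta(\xi)=\zeta$. We claim that

$$|\zeta(x)|\le\zeta(x')\quad\Longrightarrow\quad\Gamma(x',c)\le\Gamma(x,c).\tag{3.11}$$

Let $w=w_{\zeta(x)}$ and $\tilde w=w_{\zeta(x')}$. They vanish at $z=\theta^{-1}(\zeta(x))$ and $\tilde z=\theta^{-1}(\zeta(x'))$ respectively, and $|z|\le\tilde z$. By (3.4) and (3.8),

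$$\Gamma(x,c)=-H(z)+\int_z^xw,\qquad\Gamma(x',c)=-H(\tilde z)+\int_{\tilde z}^{x'}\tilde w.$$

For $0<t<c$, let $s(t)$ and $\tilde s(t)$ be the first points in these two intervals where $w$ and $\tilde w$ reach $t$.

We have $s(t)\ge z\ge-\tilde s(t)$. Also $s(t)\le\tilde s(t)$. Otherwise both the envelope and the sine factor of $w(s(t))$ would be at least those of $\tilde w(\tilde s(t))$, the sine factor strictly so. Hence $|s(t)|\le\tilde s(t)$, and Lemma 3.1 gives

$$0\le w'(s(t))=b(s(t))\,t+B(s(t))\sqrt{1-t^2/D(s(t))^2}\le\tilde w'(\tilde s(t)).$$

The function $w$ is nonnegative and piecewise monotone on $[z,x]$, and $\tilde w$ is increasing on $[\tilde z,x']$. A change of variable therefore yields

$$\int_z^xw\ge\int_0^c\frac{t\,dt}{w'(s(t))}\ge\int_0^c\frac{t\,dt}{\tilde w'(\tilde s(t))}=\int_{\tilde z}^{x'}\tilde w.$$

Since $H(z)\le H(\tilde z)$, this proves (3.11).

If $\zeta\ge\pi/2$, then (3.11) makes the left side of (3.9) nonpositive, and we are done. So assume $\zeta<\pi/2$.

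By (3.11), $\Gamma(\cdot,c)$ is nonincreasing where $\zeta(x)\ge0$. Where $\zeta(x)<0$,

$$B(0)x\le\int_0^xD\theta'\le D(x)\theta(x)<D(x)\arcsin\frac c{D(x)}\le\frac{\pi c}2.$$

Putting $x^*=\pi c/\{2B(0)\}$ and using (3.10), we get

$$\Gamma(\xi,c)-\Gamma(x_1,c)\le\varepsilon c\min(\xi-x_1,x^*).\tag{3.12}$$

*Step 3: the area of the dips.* Put

$$\nu^2=p^2-d^2=r(r+2d)\ge24(d+6),\qquad s_0=\sqrt3\,\pi/\nu.$$

Then $s_0^2<1/5$ and $\tan^2s_0\le s_0^2/(1-s_0^2)\le2/(d+6)$. By (3.2), the even function $y(s)=(\cos s)^d\,w_{-\pi/2}(\sin s)$ satisfies

$$y''+\{p^2-d(d-1)\sec^2s\}\,y=0.$$

On $[0,s_0]$ the coefficient is at least $\nu^2-d^2\tan^2s_0\ge3\nu^2/4$. Sturm comparison with $\cos(\sqrt3\,\nu s/2)$ shows that $y$ has two zeros in $(0,s_0]$. Since $w_{-\pi/2}=D\cos\theta$, it follows that

$$\theta(\sin s_0)\ge3\pi/2>\theta(x_2).$$

By Lemma 3.1, on $[0,x_2]$ we have

$$B\le B(0)(1+\tan^2s_0)^{(d+1)/2}\le B(0)\exp\frac{d+1}{d+6}\le3B(0).$$

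Thus (3.6) gives $P'\ge-3B(0)$ on $N$. On each interval of $N$, the function $P$ starts at $c$ and stays nonnegative. If that interval has length $l$, its contribution to $\int_NP$ is at least $\frac c2\min\{l,c/(3B(0))\}$. Summing, and using $\varepsilon\le1/26$,

$$\int_NP\ge\frac c2\min\Big\{|N|,\frac c{3B(0)}\Big\}\ge\varepsilon c\min(|N|,x^*).$$

This and (3.12) prove (3.9). ∎

Now fix $x_0\in[0,1)$. For $t<\Theta$ and $0<s<\pi/2$, put $G(t,s)=0$ if $t<\theta(x_0)$. Otherwise put

$$G(t,s)=\phi'(D\sin s)\,\frac D{\theta'}\,\cos s,\qquad\text{evaluated at }x=\theta^{-1}(t),$$

where $\phi'$ is the right derivative. By (A1) and Lemma 3.1, $G$ is nonnegative and nondecreasing in $t$. For every measurable $\chi$ with values in $[0,\pi/2]$,

$$\int_{x_0}^1\phi(D\sin\chi)\,dx=\int_0^{\pi/2}\!\int_{\theta(x_0)}^\Theta1\{\chi(\theta^{-1}(t))>s\}\,G(t,s)\,dt\,ds.\tag{3.13}$$

Let $A_s=\{t>0:\operatorname{dist}(t,\pi\mathbb Z)>s\}$. For $\alpha\le\Theta$ define

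$$\Lambda(\alpha)=\int_0^{\pi/2}\!\int_{A_s}G(\alpha-t,s)\,dt\,ds,\qquad F(\alpha)=\int_0^{\pi/2}\!\int_s^{\pi-s}G(\alpha-t,s)\,dt\,ds.$$

Both functions are nonnegative and nondecreasing. By (3.5) and (3.13),

$$\Lambda(\alpha)=F(\alpha)+\Lambda(\alpha-\pi),\qquad\Lambda(\Theta)=\int_{x_0}^1\phi(|T^{(d)}|)\,dx.\tag{3.14}$$

Also $F(\alpha)=\int_{x_0}^1\phi(u_\alpha)$, where $u_\alpha$ is the single arch

$$u_\alpha=D\sin(\alpha-\theta)\,1\{\alpha-\pi<\theta<\alpha\}.$$

**Lemma 3.4.** Let $x_0\le z'<z\le1$ with $\psi(z')=\psi(z)=0$. Put $\alpha=\theta(z)$ and $\delta=\alpha-\theta(z')$. If $\delta\le\pi$, then

$$\Lambda(\alpha-\delta)+\int_{z'}^z\phi(|P|)\le\Lambda(\alpha).$$

**Proof.** By (3.7), $\psi\le\min\{\alpha-\theta,\theta-\alpha+\delta\}$ on $[z',z]$. By (3.13), the left side is at most

$$\int_0^{\pi/2}\!\int_{A_s'}G(\alpha-t,s)\,dt\,ds,\qquad A_s'=(s,\delta-s)\cup(\delta+A_s),$$

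where the first interval is empty if $\delta\le2s$.

The integrand is nonnegative and nonincreasing in $t$. It therefore suffices to show that

$$|A_s'\cap[0,t]|\le|A_s\cap[0,t]|\qquad\text{for all }t>0.$$

For $t\le\delta$, this holds by inclusion. For $t>\delta$, it is equivalent to $|A_s\cap[t-\delta,t]|\ge(\delta-2s)_+$. That inequality holds because an interval of positive numbers of length at most $\pi$ meets the complement of $A_s$ in measure at most $2s$. ∎

**Lemma 3.5.** Let $I\subset[x_0,1]$ be a closed interval with right end $z$, where $\psi(z)=0$. If $P$ does not change sign on $I$, then

$$\int_I\phi(|P|)\le F(\theta(z)).$$

**Proof.** Replacing $g$ by $-g$ if necessary, assume that $P\ge0$ on $I$. Put $O_c=\{x\in I:P(x)>c\}$. Call $(c,\alpha)$ admissible if

$$0\le c\le\max_IP,\qquad0\le\alpha\le\theta(z),\qquad\theta+\psi\le\alpha\ \text{ on }O_c.$$

The admissible set is compact. By (3.7), $\theta+\psi$ is nondecreasing, so $(c,\theta(z))$ is admissible for every $c$ in this range. By (3.1), it suffices to prove that

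$$\Delta(c,\alpha)=\int_I(P-c)_+-\int_{x_0}^1(u_\alpha-c)_+\le0$$

for all admissible pairs.

The arches $u_\alpha$ are bounded on $[0,1)$ by $D\cdot(\Theta-\theta)$, which is bounded by (3.5). Hence $\Delta$ is continuous. Suppose that its maximum is positive and is attained at $(c,\alpha)$. Then $O_c$ is nonempty. Write $x_1=\inf O_c$ and $x_2=\sup O_c$.

The function $F$ for the loss $(t-c)_+$ is nondecreasing. We may therefore lower $\alpha$ and assume that

$$\alpha=\theta(x_2)+\psi(x_2).$$

Write $u=u_\alpha$ and $U=\{x\in[x_0,1):u(x)>c\}$. A small increase of $c$ preserves admissibility, and the right derivative of $\Delta$ in $c$ is $|U|-|O_c|$. Maximality gives

$$|O_c|\ge|U|.\tag{3.15}$$

*The shape of $U$.* For $x\le x_2$ in $I$ we have $\psi\le\alpha-\theta$. Thus $P\le u$ at those of these points where $\theta\ge\alpha-\pi/2$.

Since $\Delta>0$, some $x^\circ\in O_c$ has $P(x^\circ)>u(x^\circ)$. It follows that $\tau=\theta^{-1}(\alpha-\pi/2)$ lies in $(x^\circ,x_2]$, and

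$$u(\tau)=D(\tau)\ge D(x^\circ)>c,\qquad P\le u\ \text{ on }[\tau,x_2).\tag{3.16}$$

By (3.2), every critical point of $u$ with $u>0$ is a strict local maximum. So $U$ is an interval containing $\tau$.

Its right end is $x_2$. Indeed, if $x_2<1$, then $u(x_2)=P(x_2)=c$. If $x_2=1$, then $\alpha=\Theta$ and $u$ is the last arch of $T^{(d)}$, which is increasing.

Let $\xi\in[x_0,\tau)$ be the left end of $U$, and put $N=[x_1,x_2]\setminus O_c$. By (3.15),

$$x_1\le\xi,\qquad|N|\le\xi-x_1.$$

Apart from finitely many points, $N$ is a union of intervals of the kind required in Lemma 3.3.

*Evaluation of $\Delta$.* Let $W=W_{\alpha-\pi}$, which is a primitive of $u$ on its arch. If $x_2<1$, then (3.4) and (3.6) give

$$W(x_2)=a(x_2)c+H(x_2)\cos\psi(x_2)\ge Q(x_2).$$

If $x_2=1$, then $W(1)=T^{(d-1)}(1)\ge Q(1)$, by (1.2) or, when $d=1$, by $\|g\|\le1$. Direct integration gives

$$\Delta=(Q-W)(x_2)+W(\xi)-Q(x_1)-\int_NP-c(\xi-x_1-|N|).\tag{3.17}$$

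Suppose first that $\xi>x_0$. Then $u(\xi)=c$, and (3.8) gives

$$W(\xi)=\Gamma(\xi,c),\qquad Q(x_1)\ge\Gamma(x_1,P(x_1))\ge\Gamma(x_1,c).$$

Lemma 3.3 with $\zeta=\alpha-\pi$ shows that $\Delta\le0$, a contradiction.

Suppose instead that $\xi=x_0$. Then $x_1=x_0$ and $|N|=0$. With $E=Q-W$, equation (3.17) becomes $\Delta=E(x_2)-E(x_0)$. Thus $E(x_0)<E(x_2)\le0$, so some point of $(x_0,x_2)$ has $E<0$ and $E'=P-u>0$.

By (3.16), this point lies to the left of $\tau$. There (3.8) gives

$$\Gamma(x,P)\le Q<W=\Gamma(x,u).$$

Hence $P<u$, again a contradiction. ∎

**Proof of Theorem 2.1.** We may assume that $d<p$ and $P\not\equiv0$. Let $z_1<\dots<z_{k-1}$ be the zeros of $P$ in $(x_0,1)$, and put $z_k=1$ and $\alpha_i=\theta(z_i)$. Then $\psi(z_i)=0$ for every $i$. We show by induction that

$$\int_{x_0}^{z_i}\phi(|P|)\le\Lambda(\alpha_i).$$

For $i=1$, Lemma 3.5 bounds the integral by $F(\alpha_1)\le\Lambda(\alpha_1)$.

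For $i>1$, if $\alpha_i-\alpha_{i-1}\le\pi$, the induction step is Lemma 3.4. Otherwise Lemma 3.5 and (3.14) give

$$\int_{x_0}^{z_i}\phi(|P|)\le\Lambda(\alpha_{i-1})+F(\alpha_i)\le\Lambda(\alpha_i-\pi)+F(\alpha_i)=\Lambda(\alpha_i).$$

Taking $i=k$ proves (2.1).

Now let $\phi$ be strictly convex, for any $d\le p$. The measure $\varrho$ in (3.1) then has full support. Inequality (2.1) holds for each loss $(t-c)_+$, and both sides are continuous in $c$. Equality for $\phi$ therefore forces equality for every $c$. Hence $\max_{[x_0,1]}|g^{(d)}|=T^{(d)}(1)$, and the equality case of (1.2) gives $g=\pm T$. ∎

**Proof of Corollary 1.** By rescaling $g$ and the argument of $\phi$, assume that $\|g\|=1$. On $(0,1)$, each nonempty set $\{\omega>s\}$ is an interval ending at $1$. Apply (2.1) to it and integrate over $s>0$. For $(-1,0)$, apply the same argument to $g(-x)$, using that $|T^{(d)}|$ is even. ∎

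**Proof of Corollary 2.** Let $m_0$ be the Taylor polynomial of degree $p$ at the centre of $I$. On $I$,

$$|m-m_0|\le\frac{Lh^{p+1}}{(p+1)!},\qquad|m^{(d)}-m_0^{(d)}|\le\frac{Lh^{p+1-d}}{(p+1-d)!}.$$

Apply Corollary 1 to $\hat m-m_0$, rescaled to $[-1,1]$, and use the triangle inequality. Equality holds in (2.3) when $L=0$, $m=0$ and $\hat m$ is a rescaled multiple of $T$. ∎

**Proof of Theorem 2.2.** We use the duality underlying Elfving's (1952) theorem. Put

$$\mathcal N(K)=\max\Big\{\int Kg^{(d)}:\deg g\le p,\ \|g\|\le1\Big\}.$$

Unbiasedness means that $\int Jg\,d\mu=\int Kg^{(d)}$ for every polynomial $g$ of degree at most $p$. It implies that $\int|J|\,d\mu\ge\mathcal N(K)$.

The variance is at most $n^{-1}V\int J^2d\mu$. Equality holds when $Y=\pm\sqrt V$ with equal probabilities, independently of $X$. The Cauchy–Schwarz inequality thus gives $R_n(K)\ge V\mathcal N(K)^2/n$.

Conversely, the Hahn–Banach and Riesz theorems give a signed measure $\eta$, of total variation $\mathcal N(K)$, that represents $g\mapsto\int Kg^{(d)}$ on these polynomials. If $\mathcal N(K)>0$, take

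$$\mu=\frac{|\eta|}{\mathcal N(K)},\qquad J=\mathcal N(K)\frac{d\eta}{d|\eta|}.$$

Otherwise take $J=0$. This shows that $R_n(K)=V\mathcal N(K)^2/n$.

Hölder's inequality and Corollary 1 give $\mathcal N(K)\le\|K\|_{q'}\|T^{(d)}\|_q$. For the function $K$ in the theorem, $g=T$ gives equality. ∎

## 4. Conclusion

Among real polynomials of degree at most $p$ bounded by one on $[-1,1]$, the Chebyshev polynomial maximizes every convex nondecreasing integrated loss of every derivative. This holds on the whole interval and on each boundary region $[x_0,1]$ with $x_0\ge0$. The result settles Bojanov's conjecture and gives the sharp coefficient of $e$ in (2.3) and the exact variance in (2.4).

The exact constants concern polynomial errors. We do not claim that the term involving $L$ in (2.3) is sharp. The corresponding exact inequality for functions with a bounded derivative of order $p+1$, studied in low orders by Bojanov and Naidenov (2002), is not proved here.

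## References

Bojanov, B. D. (1982a). Proof of a conjecture of Erdős about the longest polynomial. *Proceedings of the American Mathematical Society* 84, 99–103.

Bojanov, B. D. (1982b). An extension of the Markov inequality. *Journal of Approximation Theory* 35, 181–190.

Bojanov, B. (2002). Markov-type inequalities for polynomials and splines. In *Approximation Theory X*. Nashville: Vanderbilt University Press, 31–90.

Bojanov, B. & Naidenov, N. (1999). An extension of the Landau–Kolmogorov inequality. Solution of a problem of Erdős. *Journal d'Analyse Mathématique* 78, 263–280.

Bojanov, B. & Naidenov, N. (2002). Examples of Landau–Kolmogorov inequality in integral norms on a finite interval. *Journal of Approximation Theory* 117, 55–73.

Bojanov, B. D. & Rahman, Q. I. (1995). On certain extremal problems for polynomials. *Journal of Mathematical Analysis and Applications* 189, 781–800.

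Calderón, A. P. & Klein, G. (1951). On an extremum problem concerning trigonometrical polynomials. *Studia Mathematica* 12, 166–169.

Elfving, G. (1952). Optimum allocation in linear regression theory. *Annals of Mathematical Statistics* 23, 255–262.

Erdős, P. (1939). An extremum-problem concerning trigonometric polynomials. *Acta Scientiarum Mathematicarum (Szeged)* 9, 113–115.

Horng, W.-J. (2004). Kernel estimates of the derivative of regression curves. *新竹師院學報 (Journal of National Hsinchu Teachers College)* 18, 259–274.

Kristiansen, G. K. (1979). Some inequalities for algebraic and trigonometric polynomials. *Journal of the London Mathematical Society* (2) 20, 300–314.

Mack, Y. P. & Müller, H.-G. (1989). Derivative estimation in nonparametric regression with random predictor variable. *Sankhyā, Series A* 51, 59–72.

Markov, V. A. (1892). *On Functions Deviating Least from Zero in a Given Interval*. St. Petersburg. German translation: *Mathematische Annalen* 77 (1916), 213–258.

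Naidenov, N., Nikolov, G. & Shadrin, A. (2018). On the largest critical value of $T_n^{(k)}$. *SIAM Journal on Mathematical Analysis* 50; arXiv:1710.06120.

Schaeffer, A. C. & Duffin, R. J. (1938). On some inequalities of S. Bernstein and W. Markoff for derivatives of polynomials. *Bulletin of the American Mathematical Society* 44, 289–297.

Shadrin, A. (2004). Twelve proofs of the Markov inequality. In *Approximation Theory: A Volume Dedicated to Borislav Bojanov*. Sofia: Marin Drinov, 233–298.

Zavalani, G. (2026). Sharp Markov-type integral inequalities for second derivatives of quartic polynomials. arXiv:2606.23020.
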